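# Adaptive estimation for a parabolic linear SPDE with a small Gaussian or Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the three coefficients of a second order linear parabolic stochastic partial differential equation (SPDE) from its values on an $N\times M$ grid in time and space. Kaino and Uchida proved joint asymptotic normality for Gaussian noise of known level $\epsilon\to0$, with rate $\epsilon^{-1}$ for the reaction coefficient. We prove it for locally $\alpha$-stable Lévy white noise, $1<\alpha\le2$, with estimators that use neither $\alpha$ nor $\epsilon$. The rate for the reaction coefficient becomes $\epsilon^{-1}(M^3\wedge N^{3/2})^{1/\alpha-1/2}$, and we show that this rate is optimal. If $\alpha<2$, the noise need not be small. In the original Gaussian model, our theorem has weaker assumptions, faster rates for the other two coefficients, and the efficient variance for the reaction coefficient.

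## 1 Introduction

On $Q=[0,T]\times[0,1]$, consider the SPDE
$$
\partial_tX=\theta_2\partial_y^2X+\theta_1\partial_yX+\theta_0X+\epsilon e^{-\eta y/2}\dot L,\qquad X(t,0)=X(t,1)=0,\quad X(0,\cdot)=\xi, \tag{1}
$$
where $\theta_2>0$, $\eta=\theta_1/\theta_2$ and $\epsilon\in(0,1]$. Here $L$ is a Lévy white noise with exponent $\Psi$, that is, $E\exp(i\int f\,dL)=\exp(-\int\Psi(f))$. We observe $X(iT/N,j/M)$ for $1\le i\le N$ and $1\le j\le M$. If $\Psi(v)=v^2/2$, the driving process is the cylindrical Brownian motion of $L^2(e^{\eta y}dy)$, and (1) is the model of Kaino and Uchida (2020).

For that model with known $\epsilon\to0$, Kaino and Uchida thin the data to $m$ sites and to $N_2$ times. They assume that, for some $\rho\in(0,1/2)$ and $\rho_1\in(0,1)$,
$$
m\to\infty,\quad m=O(N^\rho),\quad N_2\asymp\epsilon^{-2},\quad Nm=O(M^2),\quad N_2=o(M^{1-\rho_1}),\quad N_2=o(\epsilon^2Nm). \tag{2}
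$$
Their estimators of $(\theta_2,\theta_1,\theta_0)$ are then jointly asymptotically normal with rates $(\sqrt{Nm},\sqrt{Nm},\epsilon^{-1})$.

The related work on grid data also concerns Gaussian noise. For a fixed noise level, see Bibinger and Trabs (2020) and Bibinger and Bossert (2023). Hildebrandt and Trabs (2021) obtained the rate $(M^3\wedge N^{3/2})^{1/2}$ for $(\epsilon,\theta_1,\theta_2)$ and showed that $\theta_0$ cannot be estimated consistently in that setting. Tonaki, Kaino and Uchida (2024, 2026) developed the small noise theory in two space dimensions. For ordinary stochastic differential equations, locally stable noise is known to speed up drift estimation; see Masuda (2019) and Kulyk and Masuda (2026). Those results do not apply to (1), whose grid values are not Markov, and we know of no counterpart for SPDEs.

In this paper we allow any $L$ with $\Psi(v)=|v|^\alpha/2+o(|v|^{\alpha/2})$ at infinity, where $\alpha\in(1,2]$ and $\epsilon$ are unknown. With $n\asymp M^3\wedge N^{3/2}$, we prove joint asymptotic normality with rates
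$$
(\sqrt n,\ \sqrt n,\ r_n),\qquad r_n=\epsilon^{-1}n^{1/\alpha-1/2}.
$$
The only balance condition is $r_n=o(\sqrt n)$. The theorem of Kaino and Uchida is thereby improved in three ways.

1. In their model, (2) is replaced by $\epsilon^2n\to\infty$. Under (2), $\sqrt n$ is of larger order than $\sqrt{Nm}$. Our estimator of $\theta_0$ is efficient.
2. The limit law is unchanged when arbitrary jumps of finite variation are added to the Gaussian noise.
3. For $\alpha<2$, the rate for $\theta_0$ exceeds $\epsilon^{-1}$ by a power of $n$, and $\epsilon$ may stay fixed. A lower bound valid for every $N$ and $M$ shows that this rate is optimal.

Several ingredients are borrowed. Parabolic thinning is due to Hildebrandt and Trabs (2021), and the log-linear fit of $\eta$ to Bibinger and Bossert (2023). Cauchy-type contrasts appear in Masuda (2019). Bounded functions of high order increments, taken at several lags, are standard for stable moving averages; see Pipiras and Taqqu (2003) and Mies and Podolskij (2022). The lower bound starts from the conditionally Gaussian representation of stable noise (Samorodnitsky and Taqqu, 1994).

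Section 2 defines the estimators and states the two theorems. Section 3 gives examples, including the comparison with (2). The proofs are in Section 4.

## 2 Estimation of $\theta_1$, $\theta_2$ and $\theta_0$

Put $\mu=\theta_0-\theta_2\eta^2/4$, $\lambda_k=\pi^2k^2\theta_2-\mu$ and $x_k(0)=\int_0^1\xi(y)e^{\eta y/2}\sqrt2\sin(\pi ky)\,dy$. Let $G_t(y,z)=2\sum_ke^{-\lambda_kt}\sin(\pi ky)\sin(\pi kz)$ for $t>0$, and $G_t=0$ for $t\le0$. The mild solution of (1) is $X=e^{-\eta y/2}Y$, where $Y=u+\epsilon Z$ and
$$
u(t,y)=\sum_{k\ge1}x_k(0)e^{-\lambda_kt}\sqrt2\sin(\pi ky),\qquad Z(t,y)=\int_QG_{t-s}(y,z)\,L(ds,dz).
$$

We thin the data to time step $\Delta$ and space step $h$, where
$$
\bar h=M^{-1}\vee N^{-1/2},\qquad h=\frac{\lfloor M\bar h\rfloor}M,\qquad\Delta=\frac{T\lfloor N\bar h^2\rfloor}N,\qquad n=\frac1{h\Delta}\asymp M^3\wedge N^{3/2}.
$$
The ratio $\Delta/h^2$ lies in $[T/2,4T]$, so it always converges along subsequences. It tends to $T$ if $N/M^2$ tends to $0$ or $\infty$. Our assumptions are as follows.

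**[A1]** $\xi\in H_0^1(0,1)$ is non-random, and $\theta_0$ is interior to a known compact interval $\Theta_0$.

**[A2]** For some $\alpha\in(1,2]$, $\Psi(v)=|v|^\alpha/2+o(|v|^{\alpha/2})$ as $|v|\to\infty$.

**[A3]** $N,M\to\infty$, $\Delta/h^2\to\tau$, $\epsilon n^{1-1/\alpha}\to\infty$ and $\epsilon\to\epsilon_0$. Either $\epsilon_0=0$ and $\xi\ne0$, or $\epsilon_0>0$ and $\alpha<2$.

Let $\nabla_kf(t,y)=f(t,y)-f(t-k\Delta,y)$ and $\Lambda f(t,y)=f(t,y+h)-2f(t,y)+f(t,y-h)$. Define
$$
F_1=\nabla_1^5,\quad F_2=\nabla_2^5,\quad F_3=\Lambda^5,\quad D_t=\sum_{k=1}^4\frac{\nabla_1^k}k,\quad D_{yy}=\Lambda-\frac{\Lambda^2}{12}+\frac{\Lambda^3}{90}-\frac{\Lambda^4}{560}.
$$
Then $D_t=\Delta\partial_t$ on polynomials of degree at most 4, and $D_{yy}=h^2\partial_y^2$ on polynomials of degree at most 9. On the heat kernel
$$
g_\kappa(s,z)=(4\pi\kappa s)^{-1/2}e^{-z^2/(4\kappa s)}1_{\{s>0\}},
$$
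these operators act with unit steps. We write $\|\cdot\|_\alpha$ for the norm of $L^\alpha(\mathbb R^2)$.

For $p=(i,j)\in\mathbb Z^2$, let $(t_p,y_p)=(i\Delta,jh)$ and $X_p=X(t_p,y_p)$, and likewise for other fields on $Q$. Unless stated otherwise, sums over $p$ run over $h^{1/3}\le t_p\le T$ and $h^{1/3}\le y_p\le1-h^{1/3}$.

**First step.** The function $\phi(x,a)=\log(e^a+x^2e^{-a})$ is convex in $a$. Set
$$
(\hat a_1,\hat\eta)=\operatorname*{arg\,min}_{a,\eta'}\sum_p\phi(F_1X_p,\,a-\eta'y_p/2),\qquad\hat Y=e^{\hat\eta y/2}X,
$$
$$
\hat a_l=\operatorname*{arg\,min}_a\sum_p\phi(F_l\hat Y_p,a),\qquad l=2,3.
$$
The ratio $\Upsilon(\alpha)=\|F_1g_1\|_\alpha/\|F_3g_1\|_\alpha$ is smooth on $(1,3)$. For $a\in\mathbb R^3$, put
$$
d(a)=\frac{a_2-a_1}{\log2},\qquad\alpha(a)=\frac3{2d(a)+1},\qquad\Phi(a)=\frac{a_1-a_3-\log\Upsilon(\alpha(a))}{d(a)}.
$$
The first-step estimators are
$$
\hat\alpha=\alpha(\hat a),\qquad\hat\kappa=e^{\Phi(\hat a)},\qquad\hat\theta_2=\hat\kappa h^2/\Delta,\qquad\hat\theta_1=\hat\eta\hat\theta_2.
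$$

**Second step.** Let $\psi_c(x)=c\arctan(x/c)$. Take $\hat c=\log n$ if $\hat\alpha>2-n^{-1/4}$, and $\hat c=1$ otherwise. Let $k_n=\lfloor h^{-1/2}\rfloor$, and let $X_p^-$ be the lagged value $X(t_p-2k_n^2\Delta,y_p)$ truncated to $[-\log n,\log n]$. Define
$$
\mathcal M(\mu')=\sum_pe^{\hat\eta y_p/2}X_p^-\,\psi_{\hat c}\Big(e^{-\hat a_1}(D_t-\hat\kappa D_{yy}-\mu'\Delta)\hat Y_p\Big),
$$
$$
\hat\theta_0=\operatorname*{arg\,min}_{\vartheta\in\Theta_0}\big|\mathcal M(\vartheta-\hat\theta_2\hat\eta^2/4)\big|.
$$
These definitions make sense with probability tending to one. Otherwise the estimators are given arbitrary values.

**Limit quantities.** Let $\kappa=\theta_2\tau$, $f_l=F_lg_\kappa$ for $l\le3$, and $f_4=(D_t-\kappa D_{yy})g_\kappa$. Let $\bar L$ be white noise on $\mathbb R^2$ with exponent $|v|^\alpha/2$, and put $\bar\zeta_{l,p}=\int f_l(p-x)\bar L(dx)$.

Let $\chi(x)=(1-x^2)/(1+x^2)$, and define $s_l>0$ by $E\chi(\bar\zeta_{l,0}/s_l)=0$ for $l\le3$. Thus $s_l=C_\alpha\|f_l\|_\alpha$, where $C_\alpha$ depends only on $\alpha$. Let $\psi=\arctan$ if $\alpha<2$, and $\psi(x)=x$ if $\alpha=2$. Set
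$$
\bar U_p=\big(\chi(\bar\zeta_{1,p}/s_1),\ \chi(\bar\zeta_{2,p}/s_2),\ \chi(\bar\zeta_{3,p}/s_3),\ \psi(\bar\zeta_{4,p}/s_1)\big),\qquad\Sigma=\sum_{p\in\mathbb Z^2}\operatorname{Cov}(\bar U_0,\bar U_p),
$$
$$
B_1=1-E\bar U_{1,0}^2,\qquad B_2=E\psi'(\bar\zeta_{4,0}/s_1),\qquad V=s_1^2\Sigma_{44}/B_2^2.
$$
Let $\Sigma'$ be the upper left $3\times3$ block of $\Sigma$, and let $\dot\Phi$ be the gradient of $\Phi$ at $(\log s_l)_{l\le3}$. Put
$$
J=\frac{\dot\Phi^\top\Sigma'\dot\Phi}{B_1^2T}\begin{pmatrix}\theta_2^2&\theta_1\theta_2\\\theta_1\theta_2&\theta_1^2\end{pmatrix}+\frac{48\,\Sigma_{11}}{B_1^2T}\begin{pmatrix}0&0\\0&\theta_2^2\end{pmatrix},\qquad\mathcal I=\int_Q(u+\epsilon_0Z)^2.
$$
If $\epsilon_0=0$, then $\mathcal I$ is a positive constant. If $\epsilon_0>0$, it is random. It is still positive almost surely, because the first sine coefficient of $Z$ is an Ornstein–Uhlenbeck process with infinitely many jumps.

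**Theorem 1.** *Under [A1]–[A3], $\sqrt n(\hat\alpha-\alpha)=O_p(1)$ and*
$$
\begin{pmatrix}\sqrt n\,(\hat\theta_2-\theta_2)\\\sqrt n\,(\hat\theta_1-\theta_1)\\\epsilon^{-1}n^{1/\alpha-1/2}\sqrt{\mathcal I}\,(\hat\theta_0-\theta_0)\end{pmatrix}\xrightarrow{d}N\left(0,\begin{pmatrix}J&0\\0&V\end{pmatrix}\right).
$$
*If $\alpha=2$, then $V=1$. The same conclusions hold if the true $\theta_0$ varies with $n$ and converges to an interior point of $\Theta_0$, with $\mathcal I$ evaluated at that point.*

**Theorem 2.** *Let $\Psi(v)=|v|^\alpha/2$ with $1<\alpha<2$. Fix $\theta_1$, $\theta_2$ and $\xi\in H_0^1(0,1)$, and let $P_\vartheta$ be the law of all $NM$ observations when $\theta_0=\vartheta$. There is a constant $C$ such that, for all $N\ge1$, $M\ge2$, $\epsilon\in(0,1]$ and $\vartheta,\vartheta'\in\Theta_0$,*
$$
d_{TV}(P_\vartheta,P_{\vartheta'})\le C\,(\bar r\,|\vartheta-\vartheta'|)^{\alpha/2},\qquad\bar r=\epsilon^{-1}(M^3\wedge N^{3/2})^{1/\alpha-1/2}.
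$$

Take $|\vartheta-\vartheta'|=2c/\bar r$ with $c$ small. Then every estimator errs by at least $c/\bar r$ with probability at least $1/4$ under one of the two laws. Hence $r_n$ is the optimal local rate, even when all other parameters are known, and thinning does not reduce it. Together with the last assertion of Theorem 1, this also shows that $V>0$.

We do not claim that the rate $\sqrt n$ for $(\theta_1,\theta_2)$ is optimal, or that the constant $V$ is optimal when $\alpha<2$.

## 3 Examples

### 3.1 Example 1: Gaussian noise

Let $\Psi(v)=v^2/2$. Conditions (2) give $N/M^2\to0$, so $n\sim N^{3/2}/T$ and $Nm=o(n)$. They also give $\epsilon^2n\to\infty$. Theorem 1 therefore applies under the assumptions of Kaino and Uchida, with a faster rate for $(\theta_1,\theta_2)$.

Moreover, (2) forces $M\gg\epsilon^{-2}$ and $N\gg\epsilon^{-8/3}$, whereas we need only $M\gg\epsilon^{-2/3}$ and $N\gg\epsilon^{-4/3}$. Their assumptions $\lambda_1>0$ and $x_1(0)\ne0$ are replaced by $\xi\ne0$.

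The limit variance of $\epsilon^{-1}(\hat\theta_0-\theta_0)$ is the inverse of
$$
\mathcal I=\sum_{k\ge1}x_k(0)^2\int_0^Te^{-2\lambda_kt}\,dt.
$$
Their variance, written for $T=1$, is the inverse of the first term alone.

Suppose that $X$ is observed on all of $Q$ and only $\theta_0$ is unknown. By Girsanov's theorem, the log-likelihood ratio of $\theta_0+\epsilon a$ to $\theta_0$ is $a\int Y\,dL-\frac12a^2\int Y^2$. This experiment is locally asymptotically normal with information $\mathcal I$. Since $\hat\theta_0$ is regular by Theorem 1, it is efficient.

### 3.2 Example 2: Gaussian noise with jumps

Let $\Psi(v)=v^2/2+\int(1-e^{ivz})\nu(dz)$ with $\int(1\wedge|z|)\nu(dz)<\infty$. The integral is $o(|v|)$, so [A2] holds with $\alpha=2$. The limit law is that of Example 1. No symmetry or moment condition on $\nu$ is needed.

### 3.3 Example 3: stable and tempered stable noise

Symmetric $\alpha$-stable noise with $1<\alpha<2$ satisfies [A2]. Multiplying its Lévy density by $e^{-b|z|}$, $b>0$, changes $\Psi$ by $O(|v|^{\alpha-1})$, so [A2] still holds. For $\alpha=3/2$ and $M\ge\sqrt N$, the rate for $\theta_0$ is $\epsilon^{-1}N^{1/4}$. In particular, $\theta_0$ is estimated consistently with $T$ and $\epsilon$ fixed.

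## 4 Proofs

We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $N$, $M$, $\epsilon$ and $\theta_0\in\Theta_0$. For a point $x=(s,z)$, let $|x|=|s|^{1/2}\vee|z|$. A ball of radius $k$ in this metric has area of order $k^3$.

### 4.1 Auxiliary lemmas

Deleting the jumps of $L$ larger than a given level changes $\Psi$ by a bounded function, so it preserves [A2]. It leaves the data and $\mathcal I$ unchanged on an event whose probability tends to one as the level grows. For Theorem 1 we may therefore assume that the jumps are bounded.

Then $L$ has finite variance and a mean $m_0$ per unit area. For every $\iota>0$ and all $v$,
$$
|\Psi(v)+im_0v|\lesssim|v|^\alpha,\qquad\big|\Psi(v)-\tfrac12|v|^\alpha\big|\le\iota|v|^{\alpha/2}+C_\iota|v|^{1/2}. \tag{3}
$$
The rescaled noise $L_n(A)=n^{1/\alpha}L(\{(\Delta s,hz):(s,z)\in A\})$ has exponent $n^{-1}\Psi(n^{1/\alpha}v)$. The first bound in (3) and the inequality
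$$
P(|W|>x)\le x\int_0^{2/x}(1-E\cos vW)\,dv \tag{4}
$$
give, for $1\le q<\alpha$,
$$
\Big\|\int f\,dL_n\Big\|_{L^q(P)}\lesssim\|f\|_\alpha+n^{1/\alpha-1}\|f\|_1. \tag{5}
$$
If $\alpha=2$, then (5) also holds for $q=2$, by computing the variance. From now on, fix $q\in(1,\alpha)$.

Put
$$
\kappa_n=\theta_2\Delta/h^2,\qquad\rho_n=r_n/\sqrt n\to0,\qquad\sigma_n=\epsilon h^{-1}n^{-1/\alpha}=\Delta/\rho_n.
$$
Let $F_4=D_t-\kappa_nD_{yy}-\mu\Delta$, $F_5=D_{yy}$ and $f_5=F_5g_\kappa$. Define $f_{l,n}$ and $s_{l,n}$ like $f_l$ and $s_l$, with $\kappa_n$ in place of $\kappa$.

The $f_{l,n}$ are bounded in $L^2(|x|\le10)$. Since $|\partial_s^a\partial_z^bg_{\kappa_n}(x)|\lesssim|x|^{-1-2a-b}$, Taylor's formula gives
$$
|f_{l,n}(x)|\lesssim|x|^{-11}\ \ (l\le4),\qquad|f_{5,n}(x)|\lesssim|x|^{-3},\qquad|x|\ge10. \tag{6}
$$
For $l=4$ we used the heat equation. By it, $f_{4,n}=\mathcal Eg_{\kappa_n}$ on this region, where $\mathcal E=(D_t-\partial_s)-\kappa_n(D_{yy}-\partial_z^2)$.

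Define
$$
\zeta_{l,p}^{(k)}=\int_{|p-x|\le k\wedge k_n}f_{l,n}(p-x)\,L_n(dx),\qquad\zeta_{l,p}=\zeta_{l,p}^{(k_n)},\qquad\zeta_p=(\zeta_{l,p})_{l\le5}.
$$
These fields are stationary in $p$, and $\zeta_p$ depends only on the noise in the time interval $(t_p-k_n^2\Delta,t_p]$. For fixed $k$, (3) shows that the finite-dimensional laws of $\zeta^{(k)}$ converge to those of the field $\bar\zeta^{(k)}$ built from $f_l1_{\{|x|\le k\}}$ and $\bar L$.

Let $H_p=e^{\eta y_p/2}X_p^-$. Let $Y^0=u+\epsilon_0Z$, taken at the limit of $\theta_0$ if $\theta_0$ varies. The field $Y^0$ is mean-square continuous on the compact set $Q$. Hence its squares are uniformly integrable, and
$$
\max_p\big(E|H_p-Y_p^0|^2+E|Y_p-Y_p^0|^2\big)\to0,\qquad n^{-1}\sum_pH_p^2\xrightarrow{p}\mathcal I. \tag{7}
$$
We write $e_p=\bar o(1)$ if $n^{-1}\sum_p(1+|H_p|)|e_p|\to0$ in probability. Since $|H_p|\lesssim\log n$, this holds whenever $\max_pE|e_p|\lesssim h^a$ for some $a>0$.

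**Lemma 1.**

(i) *$F_lY_p/\sigma_n=\zeta_{l,p}+n^{-1/2}\bar o(1)$ for $l\le4$, and $F_5Y_p/\sigma_n=\zeta_{5,p}+\bar o(1)$.*

(ii) *If $\delta=O_p(n^{-1/2})$ and $l\in\{3,5\}$, then*
$$
e^{-\delta y_p}F_l(e^{\delta y}Y)_p/\sigma_n=F_lY_p/\sigma_n+n^{-1/2}\bar o(1).
$$

*Proof.* (i) By [A1] and the Cauchy–Schwarz inequality, $|\partial_t^a\partial_y^bu|\lesssim t^{1/4-a-b/2}$ when $a+b\ge1$. Thus $|F_lu_p|/\sigma_n\lesssim h^8t_p^{-5}\le h^6$ for $l\le4$, and $|F_5u_p|/\sigma_n\lesssim\rho_nt_p^{-3/4}$. Both bounds suffice, because $E|H_p|\lesssim1$.

Next, $\epsilon Z_p/\sigma_n=\int\Gamma(p,x)L_n(dx)$, where $\Gamma((i,j),(s,z))=hG_{\Delta(i-s)}(hj,hz)$ and $|p-x|\lesssim1/h$. By the method of images,
$$
\Gamma(p,x)=e^{\mu\Delta(i-s)}\sum_{k\in\mathbb Z}\big\{g_{\kappa_n}(i-s,j-z+2k/h)-g_{\kappa_n}(i-s,j+z+2k/h)\big\}.
$$
So $\Gamma$ satisfies the same derivative bounds as $g_{\kappa_n}(p-x)$. It also solves the equation that $F_4$ discretizes. Consequently $F_l\Gamma$ satisfies (6).

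By (5), the region $|p-x|>k_n$ contributes $O(k_n^{-8})=O(h^4)$ in $L^1(P)$ if $l\le4$. It contributes $O(k_n^{3/\alpha-3}+n^{1/\alpha-1}\log n)$ if $l=5$.

On $|p-x|\le k_n$, the image terms are $O(\exp(-ch^{-1/3}))$, since $p$ is at distance at least $h^{-2/3}$ from the rescaled spatial boundary. It remains to remove the factor $e^{\mu\Delta s}$. The function $\tilde g=(e^{\mu\Delta s}-1)g_{\kappa_n}$ satisfies the derivative bounds of $g_{\kappa_n}$ multiplied by $\Delta|x|^2$. For $10\le|x|\le k_n$, the error in the kernel is $F_l\tilde g$ if $l\ne4$, and $\mathcal E\tilde g$ if $l=4$. It is therefore $O(\Delta|x|^{-9})$ for $l\le4$ and $O(h|x|^{-3})$ for $l=5$. On $|x|\le10$, the error is $O(\Delta)$ in $L^2$.

The total error in $L^1(P)$ is thus $O(h^2)=O(n^{-1/2}h^{1/2})$ for $l\le4$. For $l=5$ it is bounded by a positive power of $h$.

(ii) The weights $c_j$, $|j|\le5$, of $F_l$ are symmetric. Hence
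$$
e^{-\delta y}F_l(e^{\delta y}Y)-F_lY=\sum_jc_j(e^{\delta jh}-1)\{Y(t,y+jh)-Y(t,y)\}+O(\delta^2h^2)Y(t,y).
$$
The last term is negligible because $h^2/\sigma_n\lesssim\rho_n$. It suffices to show that $h\{Y(t_p,y_p+jh)-Y_p\}/\sigma_n=\bar o(1)$.

The part due to $u$ is $O(\rho_nt_p^{-1/4})$. The kernel of the part due to $Z$ is $O(h)$ in $L^2(|p-x|\le10)$ and $O(h|p-x|^{-2})$ elsewhere. Its $L^1$ norm is $O(1)$. Since $h\lesssim|p-x|^{-1}$, its $L^\alpha$ norm is $O(h^a)$ for $0<a<1\wedge(3-3/\alpha)$. Now apply (5). ∎

Call weights $w_p$ *predictable* if $w_p$ depends only on the noise up to time $t_p-2k_n^2\Delta$. The $H_p$ are predictable. If $\Xi_p$ is centred and depends only on the noise in $(t_p-k_n^2\Delta,t_p]$, then
$$
E\Big(\sum_pw_p\Xi_p\Big)^2\le\max_pEw_p^2\ \sum_{p,p'}|\operatorname{Cov}(\Xi_p,\Xi_{p'})|. \tag{8}
$$
Indeed, let $t_p\le t_{p'}$. If $t_{p'}-t_p\ge k_n^2\Delta$, then $\Xi_{p'}$ is independent of $(w_p,w_{p'},\Xi_p)$ and the cross term vanishes. Otherwise $(w_p,w_{p'})$ is independent of $(\Xi_p,\Xi_{p'})$.

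**Lemma 2.** *Let $(w_p)$ be predictable and uniformly integrable. Let $\varphi_n:\mathbb R^5\to\mathbb R$ have at most linear growth, uniformly in $n$, and converge locally uniformly to a continuous $\varphi$. Then*
$$
n^{-1}\sum_pw_p\{\varphi_n(\zeta_p)-E\varphi(\bar\zeta_0)\}\xrightarrow{p}0.
$$

*Proof.* By (5) and (6), $\zeta_p$ is bounded in $L^q$ and $\lim_k\limsup_n\|\zeta_p-\zeta_p^{(k)}\|_{L^q}=0$. Also, $w_p$ is independent of $(\zeta_p,\zeta_p^{(k)})$. With an arbitrarily small error in $L^1$, we may therefore truncate $w_p$ and replace $\varphi_n(\zeta_p)$ by a fixed bounded Lipschitz function of $\zeta_p^{(k)}$. The mean of this function converges. By (8), the centred average has second moment $O(1/n)$. ∎

Let $c_n=1$ if $\alpha<2$, and $c_n=\log n$ if $\alpha=2$. Define $U_p$ like $\bar U_p$, using $\zeta_{l,p}$, $s_{l,n}$ and $\psi_{c_n}$. Define $U_p^{(k)}$ in the same way from $\zeta_p^{(k)}$.

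**Lemma 3.** *The vector*
$$
n^{-1/2}\sum_p\Big(U_{1,p},\ U_{2,p},\ U_{3,p},\ (y_p-\tfrac12)U_{1,p},\ \mathcal I^{-1/2}H_pU_{4,p}\Big)
$$
*converges in law to $N(0,\operatorname{diag}(T\Sigma',\,T\Sigma_{11}/12,\,\Sigma_{44}))$.*

*Proof.* **Centring.** For $l\le4$, (6) shows that $\int|f_{l,n}|^{1/2}$ and $\int|f_{l,n}|^{\alpha/2}$ are bounded. Hence (3) gives
$$
\sqrt n\,\Big|Ee^{iv\zeta_{l,p}}-e^{-|v|^\alpha\|f_{l,n}\|_\alpha^\alpha/2}\Big|\lesssim\iota|v|^{\alpha/2}+C_\iota n^{\frac1{2\alpha}-\frac12}|v|^{1/2}+h^2|v|^\alpha.
$$
Insert this in the identities
$$
\chi(x)=2\int_0^\infty e^{-v}\cos(vx)\,dv-1,\qquad\psi_c(x)=c\int_0^\infty e^{-v}\sin(vx/c)\,\frac{dv}v.
$$
Under the exact stable law the means vanish, by the choice of $s_{l,n}$ and by symmetry. Since $c_n^{1-\alpha/2}=1$ and $\iota$ is arbitrary, $\sqrt n\,EU_p\to0$. We may therefore centre $U_p$.

**Finite range approximation.** We have
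$$
\|U_p-U_p^{(k)}\|_{L^2}\lesssim k^{-4}. \tag{9}
$$
For the bounded Lipschitz components, this follows from $E|\zeta_{l,p}-\zeta_{l,p}^{(k)}|\lesssim k^{-8}$. For $\psi_{c_n}$ with $\alpha=2$, use (5) with $q=2$.

The variables $U_p^{(k)}$ and $U_{p'}^{(k)}$ are independent if $|p-p'|>2k$. So (9) bounds the covariances of $U$ by $C(1+|p-p'|)^{-4}$, which is summable over $\mathbb Z^2$. The covariances of $U-U^{(k)}$ obey the same bound and are also $O(k^{-8})$. The same holds for $\bar U$. By (8), we may replace $U$ by the centred $U^{(k)}$ and let $k\to\infty$ at the end.

**Deterministic weights.** The squares of $U_p^{(k)}$ are uniformly integrable. This is clear except for the fourth component when $\alpha=2$. In that case write $\zeta_{4,p}^{(k)}=\zeta'+\zeta''$, where $\zeta'$ comes from the centred Gaussian part of $L$. The rest of $L$ has exponent $O(|v|)$, so (4) gives $P(|\zeta''|>x)\lesssim n^{-1/2}/x$. Therefore
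$$
|U_{4,p}^{(k)}|\lesssim|\zeta'|+(|\zeta''|\wedge\log n),
$$
and the last term tends to zero in $L^2$.

It follows that the covariances of $U^{(k)}$ converge. After truncation, the central limit theorem for bounded, finitely dependent arrays applies. It gives joint normal limits for the sums $n^{-1/2}\sum_pw(t_p,y_p)(U_p^{(k)}-EU_p^{(k)})$, for any finite family of deterministic Riemann integrable weights $w$. Since $\chi$ is even, $\psi$ is odd and $\bar L$ is symmetric, $\Sigma_{l4}=0$ for $l\le3$.

If $\alpha<2$, this convergence holds jointly with $L$, and the limit is independent of $L$. To see this, delete the finitely many jumps larger than a fixed $a>0$. This changes only $O_p(1)$ of the bounded variables $U_p^{(k)}$, and the modified sums are independent of the deleted jumps. Since $L$ has no Gaussian part, these jumps generate $\sigma(L)$ as $a\downarrow0$.

**Random weights.** The step function
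$$
Y^\iota(t,y)=Y^0\big((\iota\lfloor t/\iota\rfloor-\iota)_+,\ \iota\lfloor y/\iota\rfloor\big)
$$
gives predictable weights for large $n$. By (7) and (8), replacing $H_p$ by $Y_p^\iota$ causes an $L^2$ error that vanishes as $n\to\infty$ and then $\iota\to0$. The finitely many values of $Y^\iota$ are $\sigma(L)$-measurable, and they are deterministic if $\alpha=2$.

The previous step now shows that $n^{-1/2}\sum_pH_pU_{4,p}$ has a conditionally normal limit with variance $\Sigma_{44}\mathcal I$, jointly with $\mathcal I$ and the other four sums. Dividing by $\sqrt{\mathcal I}$ proves the lemma. ∎

### 4.2 Proof of Theorem 1

**First step.** Put $a_{l,n}=\log(\sigma_ns_{l,n})$ and $\delta=(\hat\eta-\eta)/2$. We have
$$
\phi(xe^b,a)=\phi(x,a-b)+b,\qquad\partial_a\phi=\chi(xe^{-a}),\qquad\partial_a^2\phi=1-\chi(xe^{-a})^2,
$$
and $\partial_a^3\phi$ is bounded. By Lemmas 1 and 2, for $l\le3$ and uniformly for bounded $(v_1,v_2)$,
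$$
\begin{aligned}
&\sum_p\Big\{\phi\Big(F_lY_p,\ a_{l,n}+\frac{v_1+v_2(y_p-\frac12)}{\sqrt n}\Big)-\phi(F_lY_p,a_{l,n})\Big\}\\
&\qquad=n^{-1/2}\sum_p\{v_1+v_2(y_p-\tfrac12)\}U_{l,p}+\frac{B_1T}2\Big(v_1^2+\frac{v_2^2}{12}\Big)+o_p(1).
\end{aligned}\tag{10}
$$
We use the convexity lemma of Hjort and Pollard (1993). If convex random functions equal $W_n^\top v+\frac12v^\top Bv+o_p(1)$ for each $v$, with $W_n=O_p(1)$ and $B$ positive definite, then their minimizers are $-B^{-1}W_n+o_p(1)$. For $l=1$ it yields
$$
\begin{aligned}
\sqrt n\,\delta&=\frac{12}{B_1T\sqrt n}\sum_p(y_p-\tfrac12)U_{1,p}+o_p(1),\\
\sqrt n\,(\hat a_l-a_{l,n}-\delta/2)&=-\frac1{B_1T\sqrt n}\sum_pU_{l,p}+o_p(1).
\end{aligned}\tag{11}
$$
For $l=2,3$, expansion (10) remains true with $e^{-\delta y_p}F_l\hat Y_p$ in place of $F_lY_p$. The two agree if $l=2$, and Lemma 1(ii) applies if $l=3$. Taking $v_2=-\sqrt n\,\delta$ proves the second line of (11) for these $l$ as well.

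The scaling of the heat kernel gives, with $d=(3/\alpha-1)/2$,
$$
\|F_1g_\kappa\|_\alpha=\kappa^{\frac1{2\alpha}-\frac12}\|F_1g_1\|_\alpha,\quad\|F_2g_\kappa\|_\alpha=2^d\|F_1g_\kappa\|_\alpha,\quad\|F_3g_\kappa\|_\alpha=\kappa^{-1/\alpha}\|F_3g_1\|_\alpha.
$$
So at $(a_{l,n})_{l\le3}$ the maps $\alpha(\cdot)$ and $\Phi$ take exactly the values $\alpha$ and $\log\kappa_n$. Both maps are invariant under a common shift of their arguments. By (11), $\sqrt n(\hat\alpha-\alpha)=O_p(1)$ and
$$
\sqrt n\log\frac{\hat\theta_2}{\theta_2}=-\frac1{B_1T\sqrt n}\sum_p\sum_{l\le3}\dot\Phi_lU_{l,p}+o_p(1). \tag{12}
$$
In particular, $P(\hat c=c_n)\to1$. We work on this event.

**Second step.** Let $A_p(\mu')$ be the argument of $\psi_{\hat c}$ in $\mathcal M(\mu')$. Put
$$
\delta_p=\delta y_p-(\hat a_1-a_{1,n}),\qquad R_p=\{\delta_p\zeta_{4,p}-(\hat\kappa-\kappa_n)\zeta_{5,p}\}/s_{1,n}.
$$
Since $H_p$ and $\zeta_p$ are independent,
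$$
n^{-1}\sum_p(1+|H_p|)(1+|\zeta_{4,p}|+|\zeta_{5,p}|)^q=O_p(1). \tag{13}
$$
Lemma 1 and (11)–(13) give
$$
A_p(\mu')=\frac{\zeta_{4,p}}{s_{1,n}}+R_p+n^{-1/2}\bar o(1)-(\mu'-\mu)\frac{\rho_ne^{\delta_p}Y_p}{s_{1,n}}, \tag{14}
$$
where the $\bar o(1)$ term does not depend on $\mu'$.

For $c\ge1$ we have $0\le\psi_c'\le1$ and $|\psi_c''|\le1$. Hence $|\psi_c(x+a)-\psi_c(x)-a\psi_c'(x)|\le|a|^q$. By (13),
$$
n^{-1/2}\sum_p|H_p||R_p|^q=O_p(n^{(1-q)/2})=o_p(1).
$$
The weight in $\mathcal M$ is $e^{\delta y_p}H_p$. Expanding it as well, we obtain
$$
\frac{\mathcal M(\mu)}{\sqrt n}=\frac1{\sqrt n}\sum_pH_pU_{4,p}+\frac1{\sqrt n}\sum_pH_p\Big\{\delta y_pU_{4,p}+\psi_{c_n}'\Big(\frac{\zeta_{4,p}}{s_{1,n}}\Big)R_p\Big\}+o_p(1).
$$
The second sum is a linear combination, with $O_p(1)$ coefficients, of averages $n^{-1}\sum_py_p^aH_p\varphi_n(\zeta_p)$ with $a\in\{0,1\}$ and $\varphi_n$ odd. These averages tend to zero by Lemma 2 and the symmetry of $\bar\zeta_0$. Thus
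$$
n^{-1/2}\mathcal M(\mu)=n^{-1/2}\sum_pH_pU_{4,p}+o_p(1). \tag{15}
$$

The derivative of $\mathcal M$ is
$$
\mathcal M'(\mu')=-\Delta e^{-\hat a_1}\sum_pe^{2\delta y_p}H_pY_p\,\psi_{c_n}'(A_p(\mu')).
$$
Let $\mu'$ range over a compact set. By (14) and $\rho_n\to0$, the average over $p$ of $1\wedge\sup_{\mu'}|A_p(\mu')-\zeta_{4,p}/s_{1,n}|$ tends to zero in probability. The products $H_pY_p$ are uniformly integrable, so we may replace $A_p(\mu')$ by $\zeta_{4,p}/s_{1,n}$. By (7) we may then replace $H_pY_p$ by $H_p^2$. Lemma 2 gives, uniformly in $\mu'$,
$$
\mathcal M'(\mu')=-\sqrt n\,r_n\{B_2\mathcal I/s_1+o_p(1)\}. \tag{16}
$$

Note that $r_n\to\infty$. By (15) and (16), with probability tending to one $\mathcal M$ has exactly one zero $\hat\mu$ in $\Theta_0-\hat\theta_2\hat\eta^2/4$, and
$$
r_n(\hat\mu-\mu)=\frac{s_1}{B_2\mathcal I}\,n^{-1/2}\sum_pH_pU_{4,p}+o_p(1).
$$
Moreover, $\hat\theta_0-\theta_0=\hat\mu-\mu+O_p(n^{-1/2})$ and $r_n=o(\sqrt n)$. The joint limit now follows from (11), (12), Lemma 3 and $\hat\theta_1=\hat\eta\hat\theta_2$. All bounds were uniform in $\theta_0$, and (7) allows $\theta_0$ to vary. This proves the last assertion too.

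**The constant for $\alpha=2$.** In this case $V=\int f_4(x)\sum_{p\in\mathbb Z^2}f_4(x+p)\,dx$. Summation over the spatial index removes the term $D_{yy}g_\kappa$. The function $\sum_jg_\kappa(s,z+j)$ vanishes for $s\le0$ and tends to 1 as $s\to\infty$. Summation over the time index therefore telescopes, giving 1 for $\nabla_1$ and 0 for its higher powers. Hence $\sum_{p\in\mathbb Z^2}f_4(x+p)=1$ almost everywhere, and $V=\int f_4=1$. ∎

### 4.3 Proof of Theorem 2

Since $\eta$ is fixed, we may take the data to be $Y(t_i,y_j)$, where now $t_i=iT/N$ and $y_j=j/M$ with $1\le j<M$. We use $\mu$ as the parameter. Put $\gamma=6/\alpha-3\in(0,3)$, so that $\bar r^2=\epsilon^{-2}\bar h^{-\gamma}$.

Let $S=\sum_km_k\delta_{x_k}$, where $(x_k,m_k)$ is a Poisson process on $Q\times(0,\infty)$ with intensity $c\,dx\,m^{-1-\alpha/2}dm$. Choose $c$ so that
$$
E\exp\Big(-\tfrac12\int f^2\,dS\Big)=\exp\Big(-\tfrac12\int|f|^\alpha\Big).
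$$
We can then realize $L$ so that, given $S$, it is Gaussian white noise with variance measure $S$. We shall bound the Fisher information of the data given $S$.

Consider the finite-dimensional space $\mathcal V$ of functions
$$
v(s,z)=\sum_{i,j}c_{ij}G_{t_i-s}(y_j,z),\qquad\text{with}\qquad\dot v(s,z):=\partial_\mu v(s,z)=\sum_{i,j}c_{ij}(t_i-s)G_{t_i-s}(y_j,z).
$$
Given $S$, the variable $\sum c_{ij}Y(t_i,y_j)$ has mean $\int u(0,z)v(0,z)\,dz$ and variance $\epsilon^2\int v^2dS$. The kernels have distinct singularities and the atoms of $S$ are dense, so the conditional covariance matrix is almost surely nonsingular. Define
$$
K(x,S)=\sup_{v\in\mathcal V\setminus\{0\}}\frac{\dot v(x)^2}{\int v^2\,dS}.
$$

We distinguish two cases.

- In Case A, $\bar h=1/M$. Put $\ell(t,y)=\operatorname{dist}(y,M^{-1}\mathbb Z)$.
- In Case B, $\bar h=N^{-1/2}>1/M$. Put $\ell(t,y)=\min_{1\le i\le N}|t-t_i|^{1/2}$.

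In both cases $\ell\lesssim\bar h$, the function $\ell$ is 1-Lipschitz for $|\cdot|$, and it vanishes at every grid point.

**Step 1: a sampling inequality.** We claim that, for deterministic $f$,
$$
E\sup_{v\in\mathcal V\setminus\{0\}}\frac{(\int_Qfv)^2}{\int v^2\,dS}\lesssim\int_Qf^2\ell^{-\gamma}. \tag{17}
$$
Fix a small $\iota\le1/4$. Cut the dyadic layers of $\ell$ into equal pieces. This partitions $Q$, up to a null set, into rectangles $R$ of diameter at most $\iota\inf_R\ell$ and area $|R|\ge c_\iota\sup_R\ell^3$. Let $x_R$ and $m_R$ be the position and the mass of the largest atom of $S$ in $R$.

Extend $v\in\mathcal V$ by zero for $s>T$ and by odd reflection in $z$. It solves $\partial_sv+\theta_2\partial_z^2v+\mu v=0$ where $\ell>0$. The interior derivative estimate for this equation uses only later times. It gives, for $x\in R$,
$$
|v(x)-v(x_R)|^2\le C\iota^2\ell(x)^{-3}\int_{Q\cap\{|x'-x|\le\ell(x)/2\}}v(x')^2\,dx',
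$$
with $C$ independent of $\iota$. Multiply by $\ell(x)^\gamma$ and integrate. By Fubini's theorem,
$$
\sum_R\int_R|v-v(x_R)|^2\ell^\gamma\le C'\iota^2\int_Qv^2\ell^\gamma.
$$
For small $\iota$ it follows that
$$
\int_Qv^2\ell^\gamma\le4\sum_Rw_Rv(x_R)^2,\qquad w_R:=\int_R\ell^\gamma\lesssim|R|^{1+\gamma/3}=|R|^{2/\alpha}.
$$

By the Cauchy–Schwarz inequality and the Riesz representation theorem, there are numbers $b_R$, depending on $S$ only through the positions $(x_R)$, such that
$$
\int_Qfv=\sum_Rb_Rv(x_R)\quad(v\in\mathcal V),\qquad\sum_R\frac{b_R^2}{w_R}\le4\int_Qf^2\ell^{-\gamma}.
$$
The supremum in (17) is at most $\sum_Rb_R^2/m_R$. The masses $(m_R)$ are independent of the positions $(x_R)$. Also $P(m_R\le a)=\exp(-c'|R|a^{-\alpha/2})$, so $E[1/m_R]=C|R|^{-2/\alpha}\lesssim1/w_R$. This proves (17).

**Step 2: a bound on $K$.** Let $\beta=\gamma\vee2\in[2,3)$. We claim that, if $\ell(x)>0$,
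$$
EK(x,S)\lesssim\bar h^{-\gamma}(\ell(x)/\bar h)^{1-\beta}. \tag{18}
$$
For $x=(s,z)$, put $G^x(t,y)=G_{t-s}(y,z)$. The semigroup property gives $\dot v(x)=\int_QG^xv$. Since $\ell^{-\gamma}$ need not be integrable, we first replace $G^x$ by a function that vanishes where $\ell$ does. Let
$$
b=\frac{\sin^2(\pi My)}{2\pi^2\theta_2M^2}\ \ \text{in Case A},\qquad b=-\frac T{2\pi N}\sin\frac{2\pi Nt}T\ \ \text{in Case B}.
$$
Then $b_t$ and $b_{yy}$ are bounded, and
$$
|b|\lesssim\ell^2,\qquad|b_y|\lesssim\ell,\qquad|1+b_t-\theta_2b_{yy}|\lesssim(\ell/\bar h)^2.
$$
Let $\mathcal B$ be the ball of radius $\ell(x)/2$ around $x$. Let $\omega$ be a parabolically rescaled smooth cutoff that equals 1 outside $\mathcal B$ and 0 within distance $\ell(x)/4$ of $x$. Put
$$
f^x=G^x+(\partial_t-\theta_2\partial_y^2-\mu)(b\omega G^x).
$$
The function $b\omega G^x$ is smooth. It vanishes at $t=0$, at $y\in\{0,1\}$ and at every grid point. By Duhamel's formula, the added term is orthogonal to $\mathcal V$. Hence $\dot v(x)=\int_Qf^xv$.

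We use the bounds $|G^x(x')|\lesssim|x'-x|^{-1}$ and $|\partial_yG^x(x')|\lesssim|x'-x|^{-2}$. On $\mathcal B$ they give $|f^x|\lesssim G^x+1/\ell(x)$, so
$$
\int_{\mathcal B\cap Q}(f^x)^2\ell^{-\beta}\lesssim\ell(x)^{1-\beta}.
$$
Outside $\mathcal B$,
$$
f^x=(1+b_t-\theta_2b_{yy})G^x-2\theta_2b_y\partial_yG^x.
$$
The first term contributes $O(\bar h^{-\beta})$ to $\int(f^x)^2\ell^{-\beta}$. The second occurs only in Case A. Integrating first in $t$, its contribution is at most a constant times
$$
\int_0^1\ell(y)^{2-\beta}\,(|y-z|\vee\ell(x))^{-2}\,dy\lesssim\ell(x)^{1-\beta}.
$$
Here we used that $\ell^{2-\beta}$ has integral $O(\ell(x)^{3-\beta})$ over every interval of length $\ell(x)$.

Since $\ell^{-\gamma}\lesssim\bar h^{\beta-\gamma}\ell^{-\beta}$, we conclude that
$$
\int_Q(f^x)^2\ell^{-\gamma}\lesssim\bar h^{-\gamma}\{1+\bar h^\beta\ell(x)^{1-\beta}\}\lesssim\bar h^{-\gamma}(\ell(x)/\bar h)^{1-\beta}.
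$$
Now (18) follows from (17).

**Step 3: the conditional information.** A normal family with mean $\mathbf m$ and covariance $\mathbf C$ has Fisher information
$$
\dot{\mathbf m}^\top\mathbf C^{-1}\dot{\mathbf m}+\tfrac12\|\mathbf C^{-1/2}\dot{\mathbf C}\mathbf C^{-1/2}\|_{HS}^2.
$$
Take an $L^2(S)$-orthonormal basis $(v_k)$ of $\mathcal V$. In this basis the last matrix has entries $\int(\dot v_kv_l+v_k\dot v_l)\,dS$, and $K(x,S)=\sum_k\dot v_k(x)^2$. By Bessel's inequality and the boundedness of $\xi$, the information given $S$ satisfies
$$
I_S(\mu)\le C\epsilon^{-2}\Big(\int_0^1K((0,z),S)^{1/2}\,dz\Big)^2+2\int_QK(x,S)\,S(dx). \tag{19}
$$

Let $a=|\vartheta-\vartheta'|$. We may assume $a\bar r\le1$. The squared total variation distance between the two conditional laws is at most $1\wedge a\int I_S(\mu)\,d\mu$, where $\mu$ runs over an interval of length $a$.

Both $(\beta-1)/2$ and $(\beta-1)\alpha/2=(3-2\alpha)\vee(\alpha/2)$ are less than 1. Therefore, in both cases,
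$$
\int_0^1(\ell(0,z)/\bar h)^{(1-\beta)/2}\,dz+\int_Q(\ell/\bar h)^{(1-\beta)\alpha/2}\lesssim1. \tag{20}
$$
By Minkowski's inequality, (18) and (20), the first term of (19) has expectation $O(\bar r^2)$.

For the second term, put $\bar K=a\int K\,d\mu$. Deleting an atom of $S$ can only increase $\bar K$. The Mecke formula (Last and Penrose, 2018, Chapter 4) states that a Poisson process $\Pi$ with intensity $\lambda$ satisfies $E\sum_{w\in\Pi}F(w,\Pi-\delta_w)=\int EF(w,\Pi)\,\lambda(dw)$ for $F\ge0$. With Jensen's inequality, (18) and (20), it gives
$$
\begin{aligned}
E\Big[1\wedge\int\bar K(x,S)\,S(dx)\Big]&\lesssim\int_Q\int_0^\infty E[1\wedge m\bar K(x,S)]\,m^{-1-\alpha/2}\,dm\,dx\\
&\lesssim\int_Q(E\bar K(x,S))^{\alpha/2}\,dx\lesssim(a^2\bar h^{-\gamma})^{\alpha/2}\le(a\bar r)^\alpha.
\end{aligned}
$$
The law of $S$ does not depend on $\mu$. Averaging over $S$ therefore yields
$$
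d_{TV}(P_\vartheta,P_{\vartheta'})^2\lesssim(a\bar r)^2+(a\bar r)^\alpha\lesssim(a\bar r)^\alpha.\qquad∎
$$
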